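# Sharp sample size bounds for all local solutions of sparsity-penalized sample average approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wang, Yao, Li and Ye studied sample average approximation with the minimax concave penalty (MCP) for convex stochastic programs in dimension $p$ with an $s$-sparse solution. Up to logarithms, they showed that suitably initialized local solutions are $\epsilon$-optimal with $s^{2.5}/\epsilon^4$ samples, and with $s^{1.5}/\epsilon^3$ samples under strong convexity. We reduce the second bound to $s\ln p/\epsilon$, for the same penalty and without any initialization. The first bound turns out to be tight for their method. Adding a linear term to the penalty reduces it to $s^2\ln p/\epsilon^2$, at every first-order stationary point and under general convex constraints. For costs that are smooth and convex on the whole space, this needs a tail condition only on the gradient at near-optimal decisions. The reason is that every such cost, with no linear-model structure, has a form of restricted strong convexity. Lower bounds show that $s/\epsilon$ is optimal among all methods and that, in the last setting, $s^2/\epsilon^2$ is optimal among separable concave penalties.

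**Keywords** Sample average approximation · Folded concave penalty · Restricted strong convexity · Stochastic programming

**Mathematics Subject Classification** 90C15 · 90C26 · 62J07

## 1 Introduction

Let $W$ be a random vector and let $\mathcal X\subseteq\mathbb R^p_+$ be closed and convex. We consider the stochastic programming (SP) problem

$$\min_{x\in\mathcal X}\{F(x):=\mathbb E[f(x,W)]\},\tag{1}$$

where $f(\cdot,W)$ is convex. We assume that a minimizer $x^{\min}$ exists and write $\Delta(x):=F(x)-F(x^{\min})$. The problem is approximately sparse: some $\hat x\in\mathcal X$ vanishes outside an unknown set $\mathcal S$ of $s\ge1$ coordinates and satisfies

$$\Delta(\hat x)\le\hat\varepsilon.\tag{2}$$

Given independent copies $W^1,\dots,W^n$ of $W$, the sample average approximation (SAA) minimizes $F_n(x):=\frac1n\sum_jf(x,W^j)$. Its classical guarantee asks for about $p/\epsilon^2$ samples to reach accuracy $\epsilon$ [18]. To exploit (2), Liu et al. [11] introduced the regularized SAA (RSAA)

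$$\min_{x\in\mathcal X}\Big\{F_n(x)+\sum_{i=1}^pQ(x_i)\Big\},\tag{3}$$

taking for $Q$ the minimax concave penalty (MCP) of [21],

$$P_\lambda(t):=\int_0^t(\lambda-\tau/a)_+\,d\tau.\tag{4}$$

Their main result on local solutions [11, Theorem 2] assumes that $\mathcal X$ is a box. It covers points that satisfy a second-order condition, the S³ONC, and whose value in (3) is no worse than that of the zero vector. For $\hat\varepsilon=0$ and a fixed confidence level, these points are $\epsilon$-optimal once

$$n\gtrsim\frac{s^{2.5}}{\epsilon^4}\Big(\ln\frac p\epsilon\Big)^2.\tag{5}$$

They obtain order $\epsilon^{-3}$ if $F$ is strongly convex, and order $\epsilon^{-2}$ if, in addition, all nonzero entries of $x^{\min}$ are large. Liu, Ye and Lee [12] later reached $\epsilon^{-3}$ without strong convexity by starting from a Lasso solution.

We prove the following results, which are compared with the earlier ones in Table 1.

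1. The powers of $s$ and $\epsilon$ in (5) cannot be improved for the solutions that it covers.
2. With the *tilted* penalty $Q(t)=P_\lambda(t)+\lambda t$, about $s^2\epsilon^{-2}\ln p$ samples suffice for every first-order stationary point. If $F$ has growth of order $q\ge2$, about $s\epsilon^{-2+2/q}\ln p$ suffice. The feasible region need not be a box, an extension left open in [11].
3. If the costs are smooth and convex on $\mathbb R^p$, these bounds need no tail condition on the costs. The analysis in [11] uses a tail parameter that is uniform over the whole box, and this parameter grows polynomially in $p$ even for least squares.
4. Under quadratic growth the original MCP already needs only about $s\epsilon^{-1}\ln p$ samples, for every S³ONC solution. No method does better, up to logarithms.

**Table 1** Sufficient sample sizes for $\hat\varepsilon=0$, omitting problem constants and logarithms of $n$, $s$ and $1/\epsilon$

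| Result | Penalty | Solutions covered | Extra condition | $n\gtrsim$ |
|---|---|---|---|---|
| [11, Thm. 2] | MCP | S³ONC, no worse than $0$ | none | $s^{2.5}\epsilon^{-4}\ln^2p$ |
| Theorems 1, 2 | tilted | all stationary points | none | $s^2\epsilon^{-2}\ln p$ |
| Theorems 1, 2 | tilted | all stationary points | growth of order $q$ | $s\epsilon^{-2+2/q}\ln p$ |
| [11, Thm. 3] | MCP | S³ONC, no worse than $0$ | strong convexity | $s^{1.5}\epsilon^{-3}\ln^{1.5}p$ |
| [11, Thm. 4] | MCP | S³ONC, no worse than $0$ | strong convexity, large entries | $s\epsilon^{-2}\ln p$ |
| Theorem 3 | MCP | all S³ONC solutions | quadratic growth | $s\epsilon^{-1}\ln p$ |

Comparable rates are known for other procedures, namely multistage stochastic approximation [1, 8] and SAA with a strongly convex regularizer [10]. For sparsity-penalized estimators, the results known to us rely on costs built from linear forms in $x$ [4, 14, 19, 20], or assume restricted strong convexity of $F_n$ [13]. We use neither. Some regularity is necessary, since Feldman [6] showed that an $\ell_1$ penalty does not remove the dimension dependence for general convex Lipschitz costs. The diagonal Hessian bound already present in [11] turns out to be enough.

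Several ideas are borrowed. Combining an $\ell_1$ and a concave penalty was studied for regression by Fan and Lv [5]. Splitting a convex cost into a truncated linear part and a nonnegative Bregman remainder comes from Carmon, Livni and Yehudayoff [3], whose bounds are linear in the dimension. Random sparsification is Maurey's method [15], and our use of it at several scales is modeled on [7, 17]. Localization along a segment follows [20]. Lower bounds through bad local minima of separable penalties were obtained for linear regression in [22].

Section 2 gives the assumptions, Sect. 3 the results and Sect. 4 the proofs. Section 5 comments on computation and Sect. 6 concludes. We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and $\ell_2$ norms, $\mathbf e_i$ for the unit vectors, and $\mathbb E_n$, $\mathbb P_n$ for sample averages and frequencies. The subexponential norm is $\|Z\|_{\psi_1}:=\inf\{t>0:\mathbb Ee^{|Z|/t}\le2\}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

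## 2 Settings and necessary conditions

### 2.1 Assumptions

Call $f$ *regular* on a closed, possibly unbounded box $\mathcal B$ if $f(x,\cdot)$ is integrable for each $x\in\mathcal B$ and, almost surely, $f(\cdot,W)$ is convex and twice differentiable on $\mathcal B$ with $\partial_i^2f\le L_{\mathcal H}$ for all $i$. Here $L_{\mathcal H}>0$ is a constant. We work under one of two alternative assumptions.

**Assumption A.** The cost is regular on a box $\mathcal B$ with $\mathcal X\cup[0,1]^p\subseteq\mathcal B\subseteq\mathbb R^p_+$. For some $\sigma>0$, we have $\|f(x,W)-F(x)\|_{\psi_1}\le\sigma$ for all $x\in\mathcal B$. We put $H:=\max\{L_{\mathcal H},4\sigma,1\}$.

**Assumption A′.** The cost is regular on $\mathcal B=\mathbb R^p$. For some $\nu>0$, we have $\|\partial_if(x,W)-\mathbb E\partial_if(x,W)\|_{\psi_1}\le\nu$ for all $i$ and all $x\in\mathcal X$ with $\Delta(x)\le\hat\varepsilon$.

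The hypotheses of [11, Theorems 2–4] imply Assumption A, with $\mathcal B=\mathcal X$ and with $\sigma$ twice their subgaussian parameter. Their Lipschitz condition is not needed.

Assumption A′ holds, with constants free of $p$, for well-specified sparse least squares with regressors in $[-1,1]^p$ and independent subexponential noise. In the same example with independent random signs as regressors, $\sigma$ is at least of order $p$.

We use two kinds of penalty. The first is that of [11].

**Condition B.** $Q=P_\lambda$, with $0<a\le1$ and $a<1/L_{\mathcal H}$.

**Condition C.** $Q$ is differentiable on $\mathbb R_+$ and $\lambda\le Q'\le2\lambda$.

Condition C covers the tilted MCP for every $a>0$, as well as the Lasso.

We say that $F$ has *growth of order* $q\ge2$ on a set if, for some $U\in(0,1]$,

$$\Delta(x)\ge\frac U2\|x-x^{\min}\|^q\tag{6}$$

on that set. Strong convexity gives $q=2$ on $\mathcal X$. The geometry of the problem enters Theorems 1 and 2 through

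$$\rho(\epsilon):=\sup\{|(\hat x-x)_+|:\ x\in\mathcal X,\ \Delta(x)\le\epsilon\},\qquad\epsilon\ge\hat\varepsilon.\tag{7}$$

This quantity satisfies

$$\rho(\epsilon)\le|\hat x|\le s\|\hat x\|_\infty,\qquad\rho(\epsilon)\le2\sqrt s\,(2\epsilon/U)^{1/q}.\tag{8}$$

The first bound always holds, because $x\ge0$. The second holds if (6) is valid on $\{\Delta\le\epsilon\}$, because $(\hat x-x)_+$ vanishes outside $\mathcal S$.

### 2.2 Necessary conditions for local minimality

*First-order necessary condition (FONC).* The point $x^*\in\mathcal X$ satisfies

$$\big\langle\nabla F_n(x^*)+(Q'(x_i^*))_{i\le p},\ x-x^*\big\rangle\ge0\qquad\forall x\in\mathcal X.\tag{9}$$

*Significant subspace second-order necessary condition (S³ONC).* In addition to (9), $\partial_i^2F_n(x^*)\ge1/a$ whenever $0<x_i^*<\min\{1,a\lambda\}$.

If $\mathcal X$ is a box containing $[0,1]^p$, every local minimizer of (3) with the MCP or the tilted MCP satisfies the S³ONC. As observed in [11], when $a<1/L_{\mathcal H}$ an S³ONC solution has no coordinate in $(0,\min\{1,a\lambda\})$.

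## 3 Major results

Two propositions compare $F_n$ with $F$. Theorems 1–3 turn them into sample sizes, and Theorem 4 gives lower bounds. All proofs are in Sect. 4.2. Throughout, $\alpha\in(0,1)$ and

$$\Lambda:=\ln(8p/\alpha),\qquad\Lambda_n:=\Lambda\ln(en).$$

### 3.1 Uniform estimates for the sample objective

**Proposition 1** *Suppose that Assumption A holds, $\kappa\in(0,1]$ and $n\ge\Lambda_n/\kappa$. Put $\mu:=4800\sqrt{\sigma H\Lambda_n/(\kappa n)}$. With probability at least $1-\alpha$, all $x\in\mathcal X$ satisfy*

$$\big|F_n(x)-F_n(\hat x)-F(x)+F(\hat x)\big|\le\frac\kappa4\big(\Delta(x)+\hat\varepsilon\big)+\mu|x-\hat x|+\frac{s\mu^2}H.\tag{10}$$

For a fixed point $\bar x$, define the Bregman remainder

$$d(x,W):=f(x,W)-f(\bar x,W)-\langle\nabla f(\bar x,W),x-\bar x\rangle\ge0,$$

and let $D(x):=\mathbb E\,d(x,W)$ and $D_n(x):=\mathbb E_nd(x,W)$.

**Proposition 2** *Let $f$ be regular on $\mathbb R^p$, and fix $\bar x\in\mathbb R^p$, $M>0$ and $K\ge2$. If $n\ge C\Lambda K\ln^2K$, then with probability at least $1-\alpha/2$,*

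$$D(x)\le96D_n(x)+\frac{L_{\mathcal H}M^2}K\qquad\text{whenever }|x-\bar x|\le M.\tag{11}$$

*Remark 1* Proposition 2 makes no distributional assumption beyond regularity. If $F$ is strongly convex with modulus $U$, then $D(x)\ge\frac U2\|x-\bar x\|^2$, and (11) is a restricted strong convexity property of $F_n$. For least squares it is a restricted eigenvalue bound for bounded designs, of the kind proved in [16].

### 3.2 Sample size estimates for all local solutions

**Theorem 1** *Suppose that Assumption A holds. Let $\epsilon>0$, let $\rho>0$ satisfy $\rho\ge\rho(\epsilon+\hat\varepsilon)$, and let Condition C hold with $\lambda=\epsilon/(8\rho)$. If*

$$n\ge C\Big(1+\frac{\hat\varepsilon}\epsilon\Big)\Big(\frac{\sigma H\rho^2}{\epsilon^2}+\frac{\sigma s}\epsilon+1\Big)\Lambda_n,\tag{12}$$

*then with probability at least $1-\alpha$ every FONC solution satisfies $\Delta(x^*)\le\epsilon+\hat\varepsilon$ and $|x^*-\hat x|\le16\rho(1+\hat\varepsilon/\epsilon)$.*

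**Theorem 2** *Suppose that Assumption A′ holds. Let $\epsilon>0$ and $\hat\varepsilon\le\epsilon/2000$. Let $\rho>0$ satisfy $\rho\ge\rho(\epsilon)$, and let Condition C hold with $\lambda=\epsilon/(2000\rho)$. If*

$$n\ge C\Big(\frac{\nu^2\rho^2}{\epsilon^2}+K\ln^2K\Big)\Lambda,\qquad K:=2+\frac{L_{\mathcal H}\rho^2}\epsilon,\tag{13}$$

*then with probability at least $1-\alpha$ every FONC solution satisfies $\Delta(x^*)\le\epsilon$ and $|x^*-\hat x|\le34\rho$.*

**Theorem 3** *Suppose that Assumption A holds with $\mathcal X=\mathcal B$, and that (6) holds on $\mathcal X$ with $q=2$. Let $\epsilon\in(0,1]$, and let Condition B hold with $\lambda=\sqrt{U\epsilon/(66s)}$. If*

$$n\ge C\Big(\frac{\sigma H}{a^2U^3}\cdot\frac s\epsilon+1\Big)\Lambda_n,\tag{14}$$

*then with probability at least $1-\alpha$ every S³ONC solution satisfies $\Delta(x^*)\le\epsilon+3\hat\varepsilon$.*

*Remark 2* Substituting (8) into (12) and (13) gives the entries of Table 1. Theorem 3 keeps the formulation of [11, Theorem 3], assumes less, and changes only the value of $\lambda$. None of the three bounds involves a Lipschitz constant of $f$ or the diameter of $\mathcal X$.

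*Remark 3* Tilting preserves control of the support. If $a<1/L_{\mathcal H}$, an S³ONC solution for the tilted MCP has at most $s+|x^*-\hat x|/\min\{1,a\lambda\}$ nonzero entries, and Theorems 1 and 2 bound $|x^*-\hat x|$.

### 3.3 Lower bounds

**Theorem 4** *In each statement below, $\mathcal X=[0,1]^p$ and $F$ has an $s$-sparse minimizer.*

*(a) Let $s$ be even, $0<\epsilon\le c$, $p\ge s^{2.5}/\epsilon^2$ and $n\le cs^{2.5}/\epsilon^4$. There is a linear, $3$-Lipschitz cost with $f(x,W)-F(x)$ being $1$-subgaussian on $\mathcal X$ for which the following holds with probability at least $1/2$. For all $a\in(0,1]$ and $\lambda>0$, problem (3) with $Q=P_\lambda$ has a local minimizer $x^*$ whose value is no worse than that of $0$, yet $\Delta(x^*)>\epsilon$.*

*(b) Let $\epsilon>0$, $p\ge Cs$ and $n\le s^2\ln(p/s)/(32\epsilon^2)$. There is a linear cost satisfying Assumption A′ with $\nu=2$ for which the following holds with probability at least $1/2$. For every concave differentiable $Q$ on $\mathbb R_+$, problem (3) has a local minimizer with $\Delta(x^*)>\epsilon$.*

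*(c) Let $0<\epsilon\le c$, $p\ge Cs$ and $n\le cs\ln(p/s)/\epsilon$. For every rule that maps the sample to a point $x^*\in\mathcal X$, there is a problem on which $\mathbb P[\Delta(x^*)>\epsilon]\ge1/2$. This problem satisfies Assumptions A and A′ with absolute constants, and $F$ is $1$-strongly convex.*

*Remark 4* The problem in (a) satisfies the assumptions of [11], so improving (5) requires changing the penalty or the class of solutions. Now let $p\ge Cs^2$ and fix $\alpha$. Part (b) matches the first term of (13) with $\rho=s$, up to a constant. Part (c) matches that term under quadratic growth, and matches (14) up to the factor $\ln(en)$. We do not claim that the dependence of (14) on $a$ and $U$ is optimal, or that $s^2$ is optimal under Assumption A.

## 4 Technical proofs

### 4.1 Some preliminary results

Let $x\in\mathcal B$ and $0<\eta\le1/2$. Each side of $\mathcal B$ has length at least one, so $x+\tau\mathbf e_i\in\mathcal B$ for some $\tau\in\{\eta,-\eta\}$. Regularity gives

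$$0\le f(x+\tau\mathbf e_i,W)-f(x,W)-\tau\partial_if(x,W)\le L_{\mathcal H}\eta^2/2.\tag{15}$$

In particular, $\nabla f(x,W)$ is integrable. Applying Fatou's lemma to a Bregman remainder shows that $F$ is lower semicontinuous. Being also convex and finite, $F$ is continuous on every segment in $\mathcal B$.

The first lemma provides a deterministic point that is close to $\hat x$ and nearly stationary for $F$.

**Lemma 1** *For every $\gamma>0$ there is $\bar x\in\mathcal X$ such that, with $g:=\mathbb E\nabla f(\bar x,W)$ and for all $x\in\mathcal X$,*

$$\Delta(\bar x)+\gamma|\bar x-\hat x|\le\hat\varepsilon,\qquad\langle g,x-\bar x\rangle\ge-\gamma\min\{|x-\hat x|,|x-\bar x|\}.\tag{16}$$

*Proof* The function $F+\gamma|\cdot-\hat x|$ is lower semicontinuous and coercive on $\mathcal X$. Let $\bar x$ minimize it. Comparison with $\hat x$ gives the first inequality. For $t\in(0,1]$, minimality and convexity of the norm give

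$$\frac{F(\bar x+t(x-\bar x))-F(\bar x)}t\ge\gamma\big(|\bar x-\hat x|-|x-\hat x|\big).$$

As $t\downarrow0$, the left side tends to $\langle g,x-\bar x\rangle$ by monotone convergence. The right side is at least $-\gamma|x-\hat x|$ and at least $-\gamma|x-\bar x|$. □

**Lemma 2** *Let $\xi=\xi(W)\in\mathbb R^p$ satisfy $\|\xi_i\|_{\psi_1}\le\nu$ for all $i$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $M>0$ and $0<t\le n$. With probability at least $1-2pe^{-t}$,*

$$\sup_{|v|\le M}\big|(\mathbb E_n-\mathbb E)\phi(\langle\xi,v\rangle)\big|\le8M\nu\sqrt{t/n}.$$

*Proof* Let $Z$ be $n$ times the supremum, and let $\varsigma_j$ be independent random signs. The symmetrization and contraction inequalities [9, Lemma 6.3 and Theorem 4.12] give, for $\theta>0$,

$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(4\theta M\Big\|\sum_j\varsigma_j\xi(W^j)\Big\|_\infty\Big).$$

For $|\tau|\le1$ we have $\mathbb E\cosh(\tau\xi_i/\nu)\le1+\tau^2\,\mathbb E[\cosh(\xi_i/\nu)-1]\le e^{\tau^2}$. Taking $\theta=\sqrt{t/n}/(4M\nu)$ therefore yields $\mathbb Ee^{\theta Z}\le2pe^t$. Markov's inequality gives $\mathbb P[Z>2t/\theta]\le2pe^{-t}$. □

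**Lemma 3** *Let $x^*$ satisfy the FONC, let $y\in\mathcal X$, and let $x$ lie on the segment $[y,x^*]$. Then*

$$F_n(x)-F_n(y)\le\sum_iQ'(x_i^*)(y_i-x_i).\tag{17}$$

*Under Condition C, it follows that*

$$F_n(x)-F_n(y)\le3\lambda|(y-x)_+|-\lambda|x-y|.\tag{18}$$

*Proof* By (9), $x^*$ minimizes the convex function $z\mapsto F_n(z)+\sum_iQ'(x_i^*)z_i$ over $\mathcal X$. Its value at $x$ is therefore at most its value at $y$, which is (17). Under Condition C, the right side of (17) is at most $2\lambda|(y-x)_+|-\lambda|(x-y)_+|$. This equals the right side of (18). □

### 4.2 Proof of major results

#### 4.2.1 Sketch of proof

The argument in [11] counts the nonzero entries of a solution and then bounds $|F_n-F|$ over all vectors of that sparsity. We change both steps. First, the Hessian bound lets us replace *any* point by a random sparse point at small cost, so complexity is measured by $\ell_1$ distance. Second, after a linear term is removed, convexity makes the fluctuation of the cost small relative to its mean. Together these give Propositions 1 and 2. The remaining $\ell_1$ error is absorbed by the tilt in Theorems 1 and 2. In Theorem 3 it is absorbed by quadratic growth, since an S³ONC solution has no small nonzero entries.

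#### 4.2.2 Proof of Proposition 1

Put

$$\mu_0:=\sqrt{\frac{\sigma H\Lambda_n}{\kappa n}}=\frac\mu{4800},\qquad h:=\frac{\mu_0}H\le\frac12,\qquad T:=4\sigma\ln(en).$$

Then $T\Lambda/(\kappa n)=4\mu_0h$. Take $\bar x$ and $g$ from Lemma 1 with $\gamma=\mu/\kappa$, and let $\xi:=\nabla f(\bar x,W)-g$. Let $\phi$ be the projection of $\mathbb R$ onto $[-T,T]$. For $x\in\mathcal B$ define

$$Y_x:=f(x,W)-f(\bar x,W)-F(x)+F(\bar x),\qquad\ell_x:=\langle\xi,x-\bar x\rangle,\qquad V_x:=Y_x-\phi(\ell_x).$$

Both $Y_x$ and $\ell_x$ have mean zero.

*Step 1: the truncated linear part.* Center (15) at its mean, with $\eta=\sqrt{\sigma/H}\le1/2$. This gives $\|\xi_i\|_{\psi_1}\le2\sigma/\eta+H\eta=3\sqrt{\sigma H}$.

Apply Lemma 2 with $t=\Lambda_n$ and $M=h,2h,\dots,nh$. Since $\Lambda_n\ge\Lambda+\ln n$, the total failure probability is at most $\alpha/4$. Outside this event,

$$\big|(\mathbb E_n-\mathbb E)\phi(\ell_x)\big|\le24\mu_0\big(|x-\bar x|+h\big)\tag{19}$$

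whenever $|x-\bar x|\le nh$. For the remaining $x$, (19) also holds, because its left side is at most $2T\le8\mu_0nh$.

*Step 2: the remainder at a fixed point.* Fix $x\in\mathcal B$, omit it from the notation, and put $J:=(|Y|-T)_+$. Since $Y-\ell=d-D\ge-D$, we have

$$\phi(\ell)\le\phi(Y)+D\le Y+J+D,\qquad\phi(\ell)\ge\ell-(\ell-T)_+\ge\ell-J-D.$$

The first inequality gives $V\ge-(D+J)$, and the second gives $\mathbb EV\le D+\mathbb EJ$. Hence $\mathbb E|V|\le3(D+\mathbb EJ)$.

From $\|Y\|_{\psi_1}\le2\sigma$ we obtain

$$\mathbb E\big[e^{|Y|/(4\sigma)};\ |Y|>T\big]\le2e^{-T/(4\sigma)}\le1/n.$$

In particular, $\mathbb EJ\le4\sigma/n\le T/n$.

Let $|\theta|=\kappa/(32T)$. If $|Y|\le T$, then $|V|\le2T$ and $V^2e^{|\theta V|}\le\frac73T|V|$. If $|Y|>T$, then $|V|\le2|Y|$, and the inequality $z^2\le e^z$ at $z=|Y|/(8\sigma)$ gives $V^2e^{|\theta V|}\le16T^2e^{|Y|/(4\sigma)}$. Using $e^z\le1+z+z^2e^{|z|}/2$, we conclude that

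$$\ln\mathbb Ee^{\theta(V-\mathbb EV)}\le\frac{\theta^2}2\Big(7TD+\frac{23T^2}n\Big)\le|\theta|\Big(\frac{\kappa D}8+\frac Tn\Big).$$

By Chernoff's bound, for every $t>0$, with probability at least $1-2e^{-t}$,

$$\big|(\mathbb E_n-\mathbb E)V_x\big|\le\frac{\kappa D(x)}8+\frac Tn+\frac{32Tt}{\kappa n}.\tag{20}$$

*Step 3: a weighted union bound.* On the $i$th side of $\mathcal B$, let $G_i$ consist of the endpoints and the points of $\hat x_i+h\mathbb Z$. For $y\in G:=\prod_iG_i$, put $t(y):=\Lambda(|y-\hat x|/h+2s)$.

Write $z:=e^{-\Lambda}=\alpha/(8p)$. The lattice points contribute at most $1+3z$ to $\sum_{y_i\in G_i}z^{|y_i-\hat x_i|/h}$. If $i\notin\mathcal S$, the left endpoint is $\hat x_i=0$ and the right endpoint, if any, contributes at most $z$. If $i\in\mathcal S$, the endpoints contribute at most $2$. Thus

$$2\sum_{y\in G}e^{-t(y)}\le2z^{2s}3^s(1+4z)^p\le10z^2\le\alpha/2.$$

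So, with probability at least $1-\alpha$, (19) holds everywhere and (20) holds at every $y\in G$ with $t=t(y)$. Adding the two gives

$$|\mathbb E_nY_y|\le\frac{\kappa D(y)}8+\mu_0\big(152|y-\hat x|+24|\bar x-\hat x|+284sh\big)\qquad\forall y\in G.\tag{21}$$

*Step 4: random rounding.* Fix a sample for which (21) holds, and let $x\in\mathcal X$. Round each $x_i$ independently to one of its two neighbors in $G_i$, preserving its mean. Call the result $y$, and write $\tilde{\mathbb E}$ for expectation over the rounding.

Since $\hat x_i\in G_i$, both neighbors lie weakly on the same side of $\hat x_i$. Therefore $\tilde{\mathbb E}|y-\hat x|=|x-\hat x|$, and the variance of $y_i$ is at most $h|x_i-\hat x_i|$. Rounding one coordinate at a time and using regularity, we get

$$0\le\tilde{\mathbb E}f(y,W)-f(x,W)\le\frac{Hh}2|x-\hat x|=\frac{\mu_0}2|x-\hat x|.$$

The same bounds hold for $F_n$, $F$ and $D$. Averaging (21) over $y$ and using $300\mu_0=\mu/16$ now gives

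$$|\mathbb E_nY_x|\le\frac{\kappa D(x)}8+\frac\mu{16}\big(|x-\hat x|+|\bar x-\hat x|+sh\big).\tag{22}$$

By (16), $\kappa D(x)\le\kappa\Delta(x)+\mu|x-\hat x|$ and $\mu|\bar x-\hat x|\le\kappa\hat\varepsilon$. The left side of (10) is $|\mathbb E_nY_x-\mathbb E_nY_{\hat x}|$. Applying (22) at $x$ and at $\hat x$ bounds it by

$$\frac\kappa8\Delta(x)+\frac\kappa4\hat\varepsilon+\frac{3\mu}{16}|x-\hat x|+\frac{\mu sh}8.$$

Since $h\le\mu/H$, this proves (10). □

#### 4.2.3 Proof of Proposition 2

Replace $d$ by $u\mapsto2d(\bar x+Mu,W)/(L_{\mathcal H}M^2)$. We may then assume $\bar x=0$, $M=1$ and $L_{\mathcal H}=2$. We must show that $D(u)\le96D_n(u)+2/K$ for $|u|\le1$. Put $\delta:=1/(25K)$.

*Step 1: a Lipschitz property.* Suppose that $\Psi\ge0$ and $\partial_i^2\Psi\le2$ on $\mathbb R^p$. Then $0\le\Psi+t\partial_i\Psi+t^2$ for all real $t$, so $(\partial_i\Psi)^2\le4\Psi$. Hence $\sqrt{\Psi+\eta}$ is $1$-Lipschitz in the $\ell_1$ norm for every $\eta>0$, and so is $\sqrt\Psi$.

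Applied to $d$, this shows that $r(u,W):=\sqrt{d(u,W)}$ is $1$-Lipschitz and lies in $[0,1]$ on the unit ball. Applied to the Bregman remainder of $d$ at $u$, it gives

$$d(v,W)\le d(u,W)+\langle\nabla d(u,W),v-u\rangle+|v-u|^2.\tag{23}$$

*Step 2: sparsification.* Fix $W$ and $|u|\le1$. Let $z_1,\dots,z_k$ be independent, each equal to $\operatorname{sign}(u_i)\mathbf e_i$ with probability $|u_i|$ and to $0$ with the remaining probability. Put $\tilde u:=\frac1k\sum_lz_l$, and write $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ for this randomness.

The increments $(z_l-u)/k$ are centered and have norm at most $2/k$. Adding them one at a time and using (23) and convexity gives $d(u)\le\tilde{\mathbb E}d(\tilde u)\le d(u)+4/k$.

Changing one $z_l$ changes $r(\tilde u)$ by at most $2/k$. By the bounded differences inequalities, $r(\tilde u)$ has variance at most $1/k$, and it deviates from its mean by more than $t$ with probability at most $2e^{-kt^2/2}$. Consequently $|(\tilde{\mathbb E}r(\tilde u))^2-r(u)^2|\le4/k$, and so $|\tilde{\mathbb E}r(\tilde u)-r(u)|\le2/\sqrt k$. For $b>0$ and $k=\lceil16b^{-2}\ln(2/\delta)\rceil$, it follows that

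$$\tilde{\mathbb P}\big[|r(\tilde u,W)-r(u,W)|>b\big]\le2e^{-kb^2/8}\le\delta.\tag{24}$$

*Step 3: one scale.* Let $N:=\lceil\log_4(1/\delta)\rceil$ and $b_m:=2^{-m}$ for $m=1,\dots,N$. Fix $b=b_m$ and take $k=k_m$ as in (24). Note that $k\ge N$. Whatever $u$ is, $\tilde u$ lies in a fixed set of at most $(2p+1)^k$ points.

For any event $E$, we have $\mathbb E\exp(-n\mathbb P_n[E])\le\exp(-n\mathbb P[E]/2)$. Hence $\mathbb P[E]\le2\mathbb P_n[E]+2t/n$ with probability at least $1-e^{-t}$. Take $t=2k\Lambda$. Except with probability $(2p+1)^ke^{-2k\Lambda}\le\alpha/(2N)$, every point $v$ of the fixed set satisfies

$$\mathbb P[r(v,W)\ge2b]\le2\mathbb P_n[r(v,W)\ge2b]+4k\Lambda/n.$$

Set $v=\tilde u$ and average. By (24), for all $|u|\le1$,

$$\mathbb P[r(u,W)\ge3b]\le2\mathbb P_n[r(u,W)\ge b]+3\delta+4k\Lambda/n.\tag{25}$$

*Step 4: summation over scales.* With probability at least $1-\alpha/2$, (25) holds at all $N$ scales. Every $r\in[0,1]$ satisfies

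$$r^2\le9b_N^2+36\sum_mb_m^2\mathbf 1\{r\ge3b_m\},\qquad\sum_mb_m^2\mathbf 1\{r\ge b_m\}\le\tfrac43r^2.$$

Moreover, $b_N^2\le\delta$, $\sum_mb_m^2\le1/3$ and $\sum_mb_m^2k_m\le17N\ln(2/\delta)$. Multiplying (25) by $36b_m^2$ and summing gives

$$D(u)\le96D_n(u)+45\delta+2448\,N\ln(2/\delta)\,\Lambda/n.$$

The condition on $n$ makes the last term at most $5\delta$, and $50\delta=2/K$. □

#### 4.2.4 Proof of Theorem 1

Take $\kappa=\epsilon/(\epsilon+2\hat\varepsilon)$ in Proposition 1. Condition (12) ensures that $n\ge\Lambda_n/\kappa$, $\mu\le\lambda/2$ and $s\mu^2/H\le\epsilon/8$. Work on the event (10), and let $x^*$ be any FONC solution.

Let $x\in[\hat x,x^*]$ satisfy $\Delta(x)\le\epsilon+\hat\varepsilon$. Then $|(\hat x-x)_+|\le\rho$. Combining (10) with (18) for $y=\hat x$ gives

$$F(x)-F(\hat x)+\frac\lambda2|x-\hat x|\le3\lambda\rho+\frac\epsilon4+\frac\epsilon8=\frac{3\epsilon}4.\tag{26}$$

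If $\Delta(x^*)>\epsilon+\hat\varepsilon$, continuity provides such an $x$ with $\Delta(x)=\epsilon+\hat\varepsilon$. The left side of (26) is then at least $\epsilon$, a contradiction. Hence $\Delta(x^*)\le\epsilon+\hat\varepsilon$, and (26) applies to $x^*$. The distance bound follows from $F(x^*)-F(\hat x)\ge-\hat\varepsilon$. □

#### 4.2.5 Proof of Theorem 2

Take $\bar x$ and $g$ from Lemma 1 with $\gamma=\lambda/4$. Then $\Delta(\bar x)\le\hat\varepsilon$ and $|\bar x-\hat x|\le4\hat\varepsilon/\lambda\le4\rho$.

Apply Lemma 2 to $\nabla f(\bar x,W)-g$, with $\phi$ the identity, $M=1$ and $t=\Lambda$. Apply Proposition 2 with $M=30\rho$ and with $3600K$ in place of $K$. By (13), with probability at least $1-\alpha$,

$$\|\nabla F_n(\bar x)-g\|_\infty\le\frac\lambda4,\qquad D(x)\le96D_n(x)+\frac\epsilon4\quad\text{for }|x-\bar x|\le30\rho.$$

On this event, let $x^*$ be any FONC solution. Let $x\in[\bar x,x^*]$ satisfy $\Delta(x)\le\epsilon$, and put $v:=x-\bar x$. Then $|(\bar x-x)_+|\le5\rho$. Since $F_n(x)-F_n(\bar x)=D_n(x)+\langle\nabla F_n(\bar x),v\rangle$, inequality (18) with $y=\bar x$ gives

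$$D_n(x)+\Big(\langle g,v\rangle+\frac\lambda4|v|\Big)+\frac\lambda2|v|\le15\lambda\rho.$$

All three terms on the left are nonnegative, the second by (16). Therefore $|v|\le30\rho$, and

$$\Delta(x)\le\hat\varepsilon+D(x)+\langle g,v\rangle\le\hat\varepsilon+96\cdot15\lambda\rho+\frac\epsilon4=\hat\varepsilon+0.97\epsilon<\epsilon.$$

So no point of the segment has $\Delta(x)=\epsilon$. By continuity, $\Delta(x^*)<\epsilon$. Taking $x=x^*$ then gives $|x^*-\hat x|\le30\rho+4\rho$. □

#### 4.2.6 Proof of Theorem 3

Take $\kappa=1$ in Proposition 1. Condition (14) ensures that $n\ge\Lambda_n$ and $\mu\le aU\lambda/32$. On the event (10), let $x^*$ be any S³ONC solution, and put $u:=x^*-\hat x$ and $E:=\Delta(x^*)+\hat\varepsilon$. Applying (6) at $x^*$ and at $\hat x$ gives $\|u\|^2\le4E/U$.

Since $a\lambda<1$, every nonzero $u_i$ with $i\notin\mathcal S$ is at least $a\lambda$. Thus

$$\mu|u_{\mathcal S^c}|\le\frac{\mu\|u\|^2}{a\lambda}\le\frac E8.$$

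On $\mathcal S$ we have

$$(\lambda+\mu)|u_{\mathcal S}|\le4\lambda\sqrt{sE/U}\le\frac E8+\frac{32s\lambda^2}U.$$

Because $0\le P_\lambda'\le\lambda$, inequality (17) gives $F_n(x^*)-F_n(\hat x)\le\lambda|u_{\mathcal S}|$. Also $s\mu^2/H\le s\lambda^2/U$. Inserting these four bounds into (10) yields

$$\Delta(x^*)-\hat\varepsilon\le\frac E2+\frac{33s\lambda^2}U=\frac{\Delta(x^*)+\hat\varepsilon+\epsilon}2.$$

Rearranging proves the claim. □

#### 4.2.7 Proof of Theorem 4

In (a) and (b), problem (3) separates over the coordinates. We write $\bar w_i$ for the sample mean of $w_i$.

*Part (a).* Put $m:=s/2$ and $k:=\lceil1600n\epsilon^2\rceil+100$. For small $c$ we have $s+k\le m^{2.5}/(2\epsilon^2)\le p$. Choose disjoint index sets $I_1,I_2,I_3$ of sizes $m,m,k$. With independent random signs $w_i$, let

$$f(x,w):=-\frac1{\sqrt m}\sum_{i\in I_1}x_i-\frac{2\epsilon}m\sum_{i\in I_2}x_i+\frac1{\sqrt k}\sum_{i\in I_3}\Big(\frac1{2\sqrt n}-w_i\Big)x_i.$$

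The gradient has Euclidean norm at most $3$, and the noise is $1$-subgaussian on $[0,1]^p$. The indicator vector of $I_1\cup I_2$ minimizes $F$.

Let $I:=\{i\in I_3:\sqrt n\,\bar w_i>1/2\}$. The variable $\sqrt n\,\bar w_i$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each $i\in I_3$ belongs to $I$ with probability at least $3/32$, and these events are independent. Since $k\ge100$, Chebyshev's inequality shows that $I$ has at least $k/20$ elements with probability at least $1/2$. Assume that it does.

Suppose first that $\lambda>2\epsilon/m$. Then $0$ is a local minimizer of each one-dimensional term indexed by $I_2$. Set these coordinates to zero and minimize all other terms globally. The result is a local minimizer with value at most $0$ and $\Delta\ge2\epsilon$.

Suppose next that $\lambda\le2\epsilon/m$, and let $x^*$ be the indicator vector of $I_1\cup I_2\cup I$. On these coordinates $F_n$ has negative slope, and the penalty is constant near $1$ because $a\lambda<1$. On the other coordinates the penalized slope at $0$ is at least $\lambda$. So $x^*$ is a local minimizer. Its value is at most

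$$-\sqrt m+(s+k)\frac{a\lambda^2}2\le-\sqrt m+(s+k)\frac{2\epsilon^2}{m^2}\le0,$$

while $\Delta(x^*)\ge\sqrt{k/n}/40>\epsilon$.

*Part (b).* Put $\gamma:=2\epsilon/s$. With independent standard normal $w_i$, let

$$f(x,w):=-\gamma\sum_{i\le s}x_i+\sum_{i>s}(\gamma-w_i)x_i.$$

For a standard normal $Z$, the Cauchy–Schwarz inequality gives

$$\tfrac12=\mathbb E[e^{zZ-z^2/2};Z>z]\le e^{z^2/2}\,\mathbb P[Z>z]^{1/2}.$$

Take $z=2\gamma\sqrt n$, so that $z^2\le\frac12\ln(p/s)$. Then $\mathbb P[\bar w_i>2\gamma]\ge\frac14\sqrt{s/p}$. For $p\ge1024s$, the number of indices $i>s$ with $\bar w_i>2\gamma$ is binomial with mean at least $4s$. By Chebyshev's inequality it is at least $s$ with probability at least $1/2$. Assume that it is.

If $Q'(0)>\gamma$, then, as in (a), some local minimizer vanishes on the first $s$ coordinates and has $\Delta\ge2\epsilon$. Otherwise concavity gives $Q'\le\gamma$ everywhere. A global minimizer of (3) then has $x_i=1$ whenever $i>s$ and $\bar w_i>2\gamma$, so again $\Delta\ge s\gamma=2\epsilon$.

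*Part (c).* Let $\psi(x):=\sum_i\ln\cosh(2x_i)$ and

$$f(x,w):=\tfrac12\|x\|^2+\ln\big(e^{-\langle w,x\rangle}+e^{\psi(x)}\big),\qquad w\in\{-1,1\}^p.$$

For a set $\mathcal S$ of size $s$, let $w$ have independent entries and mean $\theta:=\tau\mathbf 1_{\mathcal S}$, where $\tau>0$ and $\|\theta\|^2=s\tau^2=1200\epsilon\le1/4$.

We first check the assumptions. For a weight $\pi=\pi(x,w)\in(0,1)$,

$$\nabla f=x-\pi w+(1-\pi)\nabla\psi,\qquad\nabla^2f=I+(1-\pi)\nabla^2\psi+\pi(1-\pi)(w+\nabla\psi)(w+\nabla\psi)^\top.$$

We have $|\partial_i\psi|\le2$ and $0\preceq\nabla^2\psi\preceq4I$. Hence $f$ is $1$-strongly convex, and Assumption A′ holds with $L_{\mathcal H}=8$ and $\nu=6$.

The random part of $f$ is $Z:=\ln(1+e^{-\langle w,x\rangle-\psi(x)})\ge0$. The law of $w$ has density $\prod_i(1+\theta_iw_i)$ with respect to the uniform law. The Cauchy–Schwarz inequality therefore gives $\mathbb Ee^{-\langle w,x\rangle}\le(1+\tau^2)^{s/2}e^{\psi(x)/2}$. Thus $\mathbb Ee^Z\le3$, and Assumption A holds with $\sigma=4$.

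Next we locate the minimizer. The function $F$ is even in each coordinate outside $\mathcal S$ and symmetric in the coordinates of $\mathcal S$. Its minimizer over $\mathbb R^p$ is therefore $\beta\theta$, with $\beta$ independent of $\mathcal S$. The function $\varphi(t):=F(t\theta)$ has $\varphi'(0)=-\|\theta\|^2/2$, and for $t\in[0,1/2]$,

$$\|\theta\|^2\le\varphi''(t)\le5\|\theta\|^2+\tfrac14\big(\|\theta\|^2+9\|\theta\|^4\big)\le6\|\theta\|^2.$$

Hence $1/12\le\beta\le1/2$. In particular, $\beta\theta$ is feasible and $s$-sparse.

Finally we reduce to testing. The fraction of $s$-sets that share at least $s/2$ elements with a given one is at most $2^s(s/p)^{s/2}$. Greedy selection thus yields $N\ge(p/(4s))^{s/2}$ sets whose pairwise symmetric differences have more than $s$ elements. The corresponding minimizers are more than $\|\theta\|/12>2\sqrt{2\epsilon}$ apart. By strong convexity, no point is $\epsilon$-optimal for two of these problems.

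The Kullback–Leibler divergence of each sample law from the uniform law is at most $ns\ln(1+\tau^2)\le1200n\epsilon$. By Fano's inequality, any rule fails on one of the problems with probability at least $1-(1200n\epsilon+\ln2)/\ln N$. This is at least $1/2$ under the stated conditions. □

## 5 Some discussions on solution schemes

Theorems 1–3 hold simultaneously for all solutions of the stated type, so they place no restriction on the starting point or the path of an algorithm. Under Condition C, any method that reaches a stationary point is covered. For the MCP on a box, the schemes discussed in [11, Sect. 5], such as the interior point method of [2], need no longer start from zero.

Exact stationarity can also be relaxed. If the right side of (9) is replaced by $-\zeta$, then Lemma 3 holds with $\zeta$ added to the right sides. Theorem 1 remains valid for $\zeta\le\epsilon/8$, by the slack in (26). Theorem 3 holds with the bound $\epsilon+3\hat\varepsilon+2\zeta$, provided that the computed point has no coordinate in $(0,a\lambda)$.

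## 6 Conclusion

Under quadratic growth, every S³ONC solution of the MCP-regularized SAA is $\epsilon$-optimal with about $s\ln p/\epsilon$ samples. Without a growth condition, the order $s^{2.5}/\epsilon^4$ in [11] is the true worst case for that method, because a flat penalty cannot remove coordinates that fit noise. A linear tilt lowers the order to $s^2/\epsilon^2$ and allows general convex constraints. For costs that are regular on $\mathbb R^p$, it also removes the need for a uniform tail bound.

As in [11], our choices of $\lambda$ depend on problem parameters. Data-driven tuning with the same guarantees remains open, as does the necessity of the factors $\ln(en)$ and $\ln^2K$.
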